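\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}{Question}

\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\vr}[1]{\mathbf{#1}}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\blank}{\mathord{\ast}}
\newcommand{\para}[1]{\paragraph{#1.}}

\title{Orbit-finite linear programming via Horn clauses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
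An orbit-finite linear program may have infinitely many unknowns and inequalities, but has
only finitely many up to renaming of atoms. Ghosh, Hofman and Lasota proved that
solvability and the optimal value of such a program are computable in exponential time,
and in polynomial time for fixed atom dimension. We give a short, self-contained proof of
this theorem. We show that the orbit-sums of finitary solutions are exactly the solutions
of an explicit finite set of Horn clauses over linear constraints, and these are solved by
unit propagation. We also give a short proof that the integer variant is undecidable.
\end{abstract}

\section{Introduction}

When a model of computation is enriched with data, as in Petri nets whose tokens carry
names, the linear programs used in its analysis become infinite. Their unknowns and
inequalities are indexed by tuples of \emph{atoms}, drawn from an infinite set $\A$, and
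renaming atoms maps the program to itself. Such programs are called \emph{orbit-finite}.
The main theorem of Ghosh, Hofman and Lasota~\cite{GHL} says that they can be solved
algorithmically. This paper gives a simpler proof. The idea is visible in their first
example.

\begin{example}\label{ex:intro}
We look for $\vr x:\A\to\R$, non-zero at finitely many atoms, such that
\[
\sum_{\alpha\neq\beta}\vr x(\alpha)\ \geq\ 1\qquad(\beta\in\A).
\]
Put $z=\sum_\alpha\vr x(\alpha)$. The slack of the inequality indexed by $\beta$ is
$(z-1)-\vr x(\beta)$. Choosing $\beta$ with $\vr x(\beta)=0$ shows that $z-1\geq 0$. If
$z-1=0$, then all the numbers $-\vr x(\beta)$ are nonnegative, and so is their sum $-z$.
Every solution therefore satisfies two Horn clauses:
\begin{equation}\label{eq:intro}
z-1\geq 0,\qquad\qquad z-1=0\ \Longrightarrow\ -z\geq 0 .
\end{equation}
Conversely, take any $z$ satisfying \eqref{eq:intro} and spread it evenly over $n$ atoms.
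The slacks are $z-1$ and $(z-1)-z/n$, and both are nonnegative for large $n$. So
\eqref{eq:intro}, which amounts to $z>1$, describes exactly the possible values of $z$.
In particular, their infimum is not attained.
\end{example}

\para{Contribution}
We show that the argument of Example~\ref{ex:intro} works for every orbit-finite system.
The slack is expanded, by inclusion--exclusion, into terms that each prescribe the atoms at
some positions of the row index. The coefficients are summed separately for each set of
positions, and each set of positions yields one Horn clause
(Lemma~\ref{lem:pos} and Theorem~\ref{thm:horn}).

The proof in~\cite[Sects.~5--8]{GHL} fixes the number $n$ of atoms used by a solution and
studies the resulting finite linear program as a function of $n$. It shows that the
coefficients are polynomials in $n$, rescales the program to make it monotonic in $n$, and
develops an algorithm for polynomially-parametrised inequalities, which is then adapted to
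optimisation. Solutions with infinitely many non-zero entries are handled by citing a result
of~\cite{GHL22}. None of these steps is needed here. Our finite system has no parameter,
one loop handles both solvability and optimisation, and solutions with infinitely many
non-zero entries take one short lemma. The only outside result we use for decidability is
that finite linear programs are solvable in polynomial time.

\para{Related research}
Theorems~\ref{thm:main} and~\ref{thm:undec} below are due to~\cite{GHL}, and we know of no
other proof of the first one. From that paper we take the normal form of
Section~\ref{sec:lp}, the orbit-sums, and the idea of averaging a vector over the
permutations of a large finite set. Averaging is a standard tool for finite symmetric linear
programs~\cite{BHJ}. The comparison of terms by their order in $n$, in
Lemma~\ref{lem:pos}(ii), is akin to the head inequalities of~\cite{GHL}.

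Our cylinders are the \emph{tight orbits} of~\cite{GHL22}, in the special case of tuples.
Lemmas~\ref{lem:exp} and~\ref{lem:adm} are elementary versions of the spanning theorem
of~\cite{BKM,GHL22} and of the reduction to finitary solutions in~\cite{GHL22}.
Horn clauses over linear constraints were shown to be tractable by Jonsson and
B\"ackstr\"om~\cite{JB} and by Koubarakis~\cite{Kou}. Lemma~\ref{lem:horn} is essentially
their algorithm, and the algorithm of~\cite[Sect.~5]{GHL} likewise proceeds by detecting
implied equalities. What is new here is the description of orbit-sums by Horn clauses.

Recent work in the area goes in other directions: linear equations over richer
atoms~\cite{YBK}, and undecidability of $0$--$1$ programming when solutions need not be
finitely supported~\cite{HK}.

\para{Outline}
Sections~\ref{sec:prelim}--\ref{sec:results} fix the setting and state the results.
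Sections~\ref{sec:horn} and~\ref{sec:patterns} provide the two tools, which are combined in
Section~\ref{sec:fin} to treat finitary solutions. Section~\ref{sec:fs} extends this to all
solutions. Section~\ref{sec:undec}, on integer solutions, is independent of the proofs that
precede it.

\section{Preliminaries on orbit-finite sets}\label{sec:prelim}

We use the language of sets with atoms~\cite{Boj}. Permutations of the countably infinite
set $\A$ act by renaming on everything built from atoms. On real-valued functions the action
is $(\pi\vr v)(b)=\vr v(\pi^{-1}b)$. Let $T\subseteq\A$ be finite. A \emph{$T$-orbit} is an
orbit of the group of permutations that fix each atom of $T$, and an object is
\emph{$T$-supported} if it is fixed by this group. For $T=\emptyset$ we speak of
\emph{orbits} and \emph{equivariant} objects. An object is \emph{finitely supported} if it
is $T$-supported for some finite $T$.

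We write $X^{(n)}$ for the set of non-repeating $n$-tuples over $X$. Thus $\A^{(n)}$ is one
orbit, and the orbit of a pair of tuples is determined by which of their entries are equal.
An \emph{orbit-finite} set is, up to a finitely supported bijection, a finite disjoint union
of sets $(\A\setminus S)^{(n)}/G$. Here $S\subseteq\A$ is finite, and $G$ is a group of
permutations of the $n$ positions.

\section{Orbit-finite linear programming}\label{sec:lp}

A \emph{vector} over an orbit-finite set $C$ is a finitely supported function
$\vr x:C\to\R$. It is \emph{finitary} if $\dom\vr x=\{c\mid\vr x(c)\neq0\}$ is finite. The
product $\vr a\cdot\vr x=\sum_c\vr a(c)\vr x(c)$ is \emph{well-defined} if finitely many of
its terms are non-zero.

An \emph{instance} $(\vr A,\vr t,\vr s)$ consists of orbit-finite sets $B$ (rows) and $C$
(columns), and finitely supported functions $\vr A:B\times C\to\Z$, $\vr t:B\to\Z$ and
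$\vr s:C\to\Z$. A vector $\vr x$ over $C$ is \emph{admissible} if its products with $\vr s$
and with all rows $\vr A(b,\cdot)$ are well-defined. It is a \emph{solution} if moreover
$\vr A\vr x\geq\vr t$ pointwise. Its \emph{value} is $\vr s\cdot\vr x$.

\para{Representation of input}
As in~\cite{GHL}, the input gives a common support $S$ of the instance, the $S$-orbits of
$B$ and $C$ in the form $(\A\setminus S)^{(n)}/G$, a representative of each $S$-orbit of
$B\times C$, and the values of $\vr A,\vr t,\vr s$ on the orbits, in binary. Let $N$ be the
size of the input, and let $d\leq N$ be the largest tuple length $n$, the \emph{atom
dimension}. We call a computation \emph{fast} if it takes time $2^{O(d\log d)}N^{O(1)}$.

\para{Normal form}
We may assume that \emph{the instance is equivariant, and $B$ and $C$ are disjoint unions of
sets $\A^{(n)}$ with $n\leq d$}. We call these sets \emph{components}.

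Indeed, first regard $\A\setminus S$ as the set of all atoms. This makes the instance
equivariant and does not change which vectors are finitely supported. Then undo the
quotients, making one copy of a row or column for each tuple that represents it. Copying an
inequality changes nothing. As for the unknowns, a new solution gives an old one by adding up
the finitely many copies of each unknown, and an old solution gives a new one by dividing
each entry equally among the copies. Both maps preserve values, and send finitary vectors to
finitary ones.

The transformation is fast. The new matrix is a table with at most $(d+1)^d$ entries for
each pair of components. The entry at $(b,c)$ is found by comparing at most $d!^2$
reorderings of $b$ and $c$ with the listed representatives.

\section{Results}\label{sec:results}

The problem \textsc{Ineq-Max} asks for the supremum of the values of all solutions, where
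$\sup\emptyset=-\infty$. The problem \textsc{Fin-Ineq-Max} asks the same for finitary
solutions. Taking $\vr s=0$ gives the two solvability problems as special cases.

\begin{theorem}\label{thm:main}
For both \textsc{Ineq-Max} and \textsc{Fin-Ineq-Max}, the supremum belongs to
$\Rat\cup\{\pm\infty\}$ and is computable in time $2^{O(d\log d)}N^{O(1)}$. Hence solvability
and optimisation are in \textsc{ExpTime}, and in \textsc{PTime} for fixed atom dimension.
\end{theorem}

\noindent(The proof is in Sections~\ref{sec:horn}--\ref{sec:fs}.)

\begin{theorem}\label{thm:undec}
It is undecidable whether an instance has an integer solution, and whether it has a finitary
integer solution.
\end{theorem}

\noindent(The proof is in Section~\ref{sec:undec}.)

\para{Variants}
The other forms of real linear programming considered in~\cite{GHL} are covered as well.
Minimisation, equations and nonnegativity of unknowns are expressed in the usual way.
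Attainment of a finite supremum $m$ is tested by adding $\vr s\cdot\vr x\geq m$. The proofs
remain valid with $\Rat$ in place of $\R$.

Strict inequalities are also allowed. The vector $\vr A\vr x-\vr t$ is finitely supported, so
it takes finitely many values. Hence a system with strict inequalities is solvable exactly
when they can all be given a common margin $\varepsilon>0$, which is tested by maximising a
new unknown $\varepsilon$. (An inequality $\vr s\cdot\vr x\geq y$, with $y$ another new
unknown, keeps $\vr s\cdot\vr x$ well-defined.) If it is solvable then, by convexity, it has
the same supremum as its non-strict version.

\section{Horn systems of inequalities}\label{sec:horn}

A \emph{Horn system} is a finite set of clauses
\[
f_1(z)=0\ \wedge\ \dots\ \wedge\ f_k(z)=0\quad\Longrightarrow\quad f(z)\geq0
\qquad\qquad(k\geq0),
\]
where $f_1,\dots,f_k,f$ are affine functions of $z\in\R^r$ with integer coefficients.
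We use the following form of polynomial-time linear programming~\cite{Sch}. Given finitely
many non-strict linear inequalities and an affine function, all with integer coefficients,
the supremum of the function over the solution set lies in $\Rat\cup\{\pm\infty\}$ and is
computable in polynomial time.

\begin{lemma}\label{lem:horn}
The closure of the solution set $Z$ of a Horn system is a polyhedron, defined by a subset of
the conclusions. This subset is computable in polynomial time. Hence so is the supremum over
$Z$ of a linear function with integer coefficients.
\end{lemma}

\begin{proof}
Start with $Q=\R^r$ and repeat the following step for as long as possible:
\begin{quote}
choose an unused clause whose premises hold at all points of $Q$, and intersect $Q$ with its
conclusion.
\end{quote}
Each clause is used at most once. A premise $f_i=0$ is tested by maximising $f_i$ and $-f_i$
over $Q$. So the loop takes polynomial time, and clearly $Z\subseteq Q$ throughout.

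At the end, each unused clause has a premise $f_i=0$ that fails at some point $p\in Q$. The
set $\{z\in Q\mid f_i(z)\neq0\}$ is open in $Q$. It is also dense in $Q$, since the segment
from any point of $Q$ to $p$ lies in $Q$ and contains at most one zero of $f_i$. The
intersection of these finitely many open dense sets is dense in $Q$. Its points satisfy the
conclusion of every used clause and violate a premise of every unused one, so they belong to
$Z$. Thus $Q$ is the closure of $Z$.
\end{proof}

\section{Patterns and cylinders}\label{sec:patterns}

Let $B$ be a finite disjoint union of components $\A^{(n)}$, with $n\leq d$. A
\emph{pattern} is obtained from a tuple in $B$ by replacing some of its atoms, possibly none
or all, with a blank $\blank$. A pattern remembers the component it comes from. We write
$w\leq u$ if $w$ is obtained from $u$ by blanking zero or more atoms, and $|u|$ for the number
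of atoms in $u$. The \emph{cylinder} $[u]$ is the characteristic vector of
$\{b\in B\mid u\leq b\}$. For instance, in $\A^{(2)}$ the cylinder $[\alpha\blank]$ selects
the pairs that start with $\alpha$.

An orbit of patterns is called a \emph{shape}. A shape $\sigma$ is determined by a component
and a set of non-blank positions, whose size we denote by $|\sigma|$. Shapes of the same
component are ordered by inclusion of these sets. Below a pattern of shape $\sigma$ there is
exactly one pattern of each shape $\tau\leq\sigma$, and no other pattern.

With a finitary real function $g$ on patterns we associate a vector over $B$ and an
\emph{orbit-sum} for each shape:
\[
\ev g=\sum_u g(u)\,[u],\qquad\qquad g^\Sigma(\sigma)=\sum_{u\in\sigma}g(u).
\]
Both are linear in $g$, and every permutation $\pi$ satisfies $\ev{\pi g}=\pi\ev g$ and
$(\pi g)^\Sigma=g^\Sigma$.

Let $T\subseteq\A$ be finite. A pattern is \emph{over $T$} if all its atoms are in $T$, and
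$g$ is \emph{over $T$} if it vanishes on all other patterns. Let $b|_T$ be the tuple $b$ with
all atoms outside $T$ blanked. For $g$ over $T$ we have
\begin{equation}\label{eq:eval}
\ev g(b)=\sum_{u\,\leq\, b|_T}g(u).
\end{equation}

For a pattern $u$ over $T$, the tuples $b$ with $b|_T=u$ form one $T$-orbit. A $T$-supported
vector $\vr v$ is constant on this orbit, and we write $\vr v(u)$ for its value there. Define
a function $\widehat{\vr v}$ over $T$ by
\begin{equation}\label{eq:hat}
\widehat{\vr v}(u)=\sum_{w\leq u}(-1)^{|u|-|w|}\,\vr v(w).
\end{equation}

\begin{lemma}\label{lem:exp}
Every $T$-supported vector $\vr v$ satisfies $\vr v=\ev{\widehat{\vr v}}$.
\end{lemma}

\begin{proof}
By \eqref{eq:eval} and inclusion--exclusion,
$\ev{\widehat{\vr v}}(b)=\sum_{u\leq b|_T}\widehat{\vr v}(u)=\vr v(b|_T)=\vr v(b)$.
\end{proof}

The next lemma is the heart of the proof. Let $\Sym(T)$ be the group of permutations that move
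only atoms of $T$, and put $\avg_T\vr v=\frac1{|T|!}\sum_{\pi\in\Sym(T)}\pi\vr v$.

\begin{lemma}\label{lem:pos}
Let $g$ be a finitary function on patterns, and consider the condition
\begin{equation}\label{eq:H}
\text{for every shape $\sigma$:}\qquad
\bigwedge_{\tau<\sigma}g^\Sigma(\tau)=0\quad\Longrightarrow\quad g^\Sigma(\sigma)\geq0 .
\tag{H}
\end{equation}
\begin{enumerate}
\item[(i)] If $\ev g\geq0$, then \eqref{eq:H} holds.
\item[(ii)] If \eqref{eq:H} holds, then $\avg_T\ev g\geq0$ for some finite $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $T$ such that $g$ is over $T$. We first observe:
\begin{quote}
if $g$ vanishes on all shapes strictly below $\tau$, then $g$ is nonnegative on $\tau$.
\end{quote}
Indeed, for $u\in\tau$ over $T$, choose $b$ with $b|_T=u$. Then \eqref{eq:eval} gives
$g(u)=\ev g(b)\geq0$.

Now suppose that $g^\Sigma(\tau)=0$ for all $\tau<\sigma$. By induction on $|\tau|$, the
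function $g$ vanishes on each such $\tau$, as it is nonnegative there and sums to zero. Hence
$g$ is nonnegative on $\sigma$, and $g^\Sigma(\sigma)\geq0$.

(ii) Choose $T$ such that $g$ is over $T$ and $n=|T|\geq d$. A shape $\tau$ with $|\tau|=k$
contains $n^{(k)}=n(n-1)\cdots(n-k+1)$ patterns over $T$, and $\Sym(T)$ permutes them
transitively. So $\avg_T g$ takes the value $g^\Sigma(\tau)/n^{(k)}$ at each of them. Let
$b\in B$, and let $\sigma$ be the shape of $b|_T$. By \eqref{eq:eval},
\[
(\avg_T\ev g)(b)\ =\ \ev{\avg_T g}(b)\ =\ \sum_{\tau\leq\sigma}\frac{g^\Sigma(\tau)}{n^{(|\tau|)}} .
\]
The right-hand side depends only on $\sigma$ and $n$. If it has a non-zero term, let $k$ be the
least $|\tau|$ among such terms. By \eqref{eq:H}, all non-zero terms with $|\tau|=k$ are
positive. The sum multiplied by $n^{(k)}$ therefore has a positive limit as $n\to\infty$.
There are finitely many shapes, so all the sums are nonnegative once $T$ is large enough.
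\end{proof}

\section{Decidability of real solvability and optimisation}\label{sec:fin}

In this section we prove Theorem~\ref{thm:main} for \textsc{Fin-Ineq-Max}. Consider an
instance in normal form. Let $C_1,\dots,C_r$ be the components of $C$, and pick $c_j\in C_j$.
The \emph{orbit-sum} $\vr x^\Sigma\in\R^r$ of a finitary vector $\vr x$ has coordinates
$\vr x^\Sigma_j=\sum_{c\in C_j}\vr x(c)$.

The target $\vr t$ is supported by $\emptyset$, and the column $\vr A(\cdot,c_j)$ by the atoms
of $c_j$. Lemma~\ref{lem:exp} thus gives functions $g_0,g_1,\dots,g_r$ on the patterns of $B$
such that $\vr t=\ev{g_0}$ and $\vr A(\cdot,c_j)=\ev{g_j}$. For each shape $\sigma$ of $B$,
define the affine function
\[
L_\sigma(z)=\sum_{j=1}^r z_j\,g_j^\Sigma(\sigma)\ -\ g_0^\Sigma(\sigma).
\]

\begin{theorem}\label{thm:horn}
A point $z\in\R^r$ is the orbit-sum of a finitary solution if and only if it satisfies the
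Horn system
\begin{equation}\label{eq:system}
\bigwedge_{\tau<\sigma}L_\tau(z)=0\quad\Longrightarrow\quad L_\sigma(z)\geq0
\qquad\qquad(\sigma\text{ a shape of }B).
\end{equation}
\end{theorem}

\begin{proof}
Let $\vr x$ be any finitary vector with $\vr x^\Sigma=z$, for instance the one with value
$z_j$ at each $c_j$ and $0$ elsewhere. For $c\in C_j$ choose a permutation $\pi_c$ with
$\pi_c c_j=c$. By equivariance, $\vr A(\cdot,c)=\ev{\pi_c g_j}$. Therefore
\[
\vr A\vr x-\vr t=\ev g,\qquad\text{where}\quad
g=\sum_{j=1}^r\sum_{c\in C_j}\vr x(c)\,\pi_c g_j\ -\ g_0 .
\]
Permutations preserve orbit-sums, so $g^\Sigma(\sigma)=L_\sigma(z)$. Hence
\eqref{eq:system} is precisely condition \eqref{eq:H} for $g$.

If $\vr x$ is a solution, then \eqref{eq:system} holds by Lemma~\ref{lem:pos}(i). Conversely,
if \eqref{eq:system} holds, then equivariance and Lemma~\ref{lem:pos}(ii) give, for some $T$,
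\[
\vr A(\avg_T\vr x)-\vr t\ =\ \avg_T(\vr A\vr x-\vr t)\ \geq\ 0 .
\]
So $\avg_T\vr x$ is a finitary solution, and its orbit-sum is $z$.
\end{proof}

\para{The algorithm}
As $\vr s$ is constant on components, $\vr s\cdot\vr x=\sum_j\vr s(c_j)\,\vr x^\Sigma_j$.
By Theorem~\ref{thm:horn}, the required supremum is that of $\sum_j\vr s(c_j)z_j$ subject
to \eqref{eq:system}. We compute it by Lemma~\ref{lem:horn}.

\para{Complexity}
Each $g_j$ is over a set of at most $d$ atoms, so it is non-zero on at most $(d+1)^d$ patterns
per component of $B$. By \eqref{eq:hat}, each of its values is a signed sum of at most $2^d$
entries of $\vr A$ or $\vr t$. The system \eqref{eq:system} has $r$ unknowns and at most $2^d$
clauses per component of $B$, each with fewer than $2^d$ premises. Constructing and solving it
is therefore fast. This proves Theorem~\ref{thm:main} for \textsc{Fin-Ineq-Max}.

\begin{example}
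In Example~\ref{ex:intro}, the column of $\alpha$ is $[\blank]-[\alpha]$ and the target is
$[\blank]$. The two shapes give the functions $z-1$ and $-z$, so \eqref{eq:system} is
\eqref{eq:intro}. The loop of Lemma~\ref{lem:horn} uses the first clause and stops with
$Q=[1,\infty)$, the closure of $Z=(1,\infty)$.
\end{example}

\section{Finitely supported solutions}\label{sec:fs}

We complete the proof of Theorem~\ref{thm:main} by reducing \textsc{Ineq-Max} to
\textsc{Fin-Ineq-Max}. This time we use the patterns of $C$. Consider an instance in normal
form, and let $\vr A^+$ be $\vr A$ with $\vr s$ appended as a row indexed by the empty tuple.

Call a position $k$ of a component $C_j$ \emph{summed} if $\vr A^+(b,c)\neq0$ for some $b$
and some $c\in C_j$ such that the atom $c(k)$ does not occur in $b$. Call a pattern
\emph{safe} if it has no blank at a summed position.

\begin{lemma}\label{lem:adm}
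The admissible vectors are exactly the finite linear combinations of cylinders of safe
patterns.
\end{lemma}

\begin{proof}
Let $u$ be safe and fix a row $b$. If $u\leq c$ and $\vr A^+(b,c)\neq0$, then the atoms of $c$
at summed positions occur in $u$, and its other atoms occur in $b$. There are finitely many
such $c$. So $[u]$ is admissible, and so is every finite linear combination of such cylinders.

Conversely, let $\vr x$ be admissible and $T$-supported. Let $w$ be a pattern over $T$ with a
blank at a summed position $k$, and choose $c$ with $c|_T=w$, so that $c(k)\notin T$. The
component of $c$ is one orbit and $\vr A^+$ is equivariant, so there is a row $b$ that does
not contain $c(k)$ and has $\vr A^+(b,c)\neq0$. Replacing $c(k)$ by any of the infinitely many
atoms outside $T$, $b$ and $c$ changes neither $\vr A^+(b,c)$ nor $\vr x(c)$. Admissibility
thus forces $\vr x(w)=\vr x(c)=0$.

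Every pattern below an unsafe pattern is unsafe. Hence, by \eqref{eq:hat}, $\widehat{\vr x}$
vanishes on unsafe patterns, and Lemma~\ref{lem:exp} gives the required combination.
\end{proof}

Let $C'$ be the set of safe patterns. After deleting blanks, $C'$ is a disjoint union of at
most $2^dr$ components $\A^{(n)}$ with $n\leq d$, one for each safe shape. Define an
equivariant instance $(\vr A',\vr t,\vr s')$ with rows $B$ and columns $C'$ by
\[
\vr A'(b,u)=\vr A(b,\cdot)\cdot[u],\qquad\qquad\vr s'(u)=\vr s\cdot[u].
\]
For a finitary vector $\vr y$ over $C'$ we have $\vr A'\vr y=\vr A\ev{\vr y}$ and
$\vr s'\cdot\vr y=\vr s\cdot\ev{\vr y}$. By Lemma~\ref{lem:adm}, the map
$\vr y\mapsto\ev{\vr y}$ sends the finitary solutions of the new instance onto all solutions
of the old one, and it preserves values.

The reduction is fast. The summed positions are read off the table of $\vr A^+$. Each new
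entry is a sum of at most $(2d)^d$ old ones, since only tuples $c$ made of atoms of $b$ and
$u$ contribute. Theorem~\ref{thm:main} is proved.\qed

\section{Undecidability of integer solvability}\label{sec:undec}

We prove Theorem~\ref{thm:undec}. Like~\cite{GHL}, we use counter machines and a path of
atoms. Our path represents the values of counters rather than the steps of a run, which
shortens the encoding. It suffices to treat finitary solutions, because the inequality
``the sum of all unknowns is nonnegative'' is well-defined only for finitary vectors, and it
can be added to the system below.

Consider a machine with $k$ counters over $\Nat$, started in state $q_0$ with all counters
zero. Each transition increments, decrements or zero-tests one counter. Halting of
deterministic machines is undecidable~\cite{Min}. Hence so is \emph{boundedness}, that is,
finiteness of the set of reachable configurations: add a counter that counts the steps.

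Fix an atom $\iota$. Take nonnegative unknowns $e(\alpha,\beta)$ for $\alpha,\beta\in\A$, and
$x(q,a)$ for states $q$ and $a\in\A^k$. Require, for all $\beta$,
\[
\sum_\alpha e(\alpha,\beta)\leq1,\qquad e(\beta,\iota)=0,\qquad x(q_0,\iota\cdots\iota)\geq1 .
\]
For each transition from $q$ to $q'$ on counter $i$, each $a\in\A^k$ and each $\beta\in\A$,
let $a'$ be $a$ with $a(i)$ replaced by $\beta$, and require
\[
\begin{array}{ll}
\text{increment:} & x(q',a')\geq x(q,a)+e(a(i),\beta)-1
   \quad\text{and}\quad \sum_\gamma e(a(i),\gamma)\geq x(q,a),\\[3pt]
\text{decrement:} & x(q',a')\geq x(q,a)+e(\beta,a(i))-1,\\[3pt]
\text{zero test:} & x(q',a)\geq x(q,a)\quad\text{if }a(i)=\iota .
\end{array}
\]
This system is orbit-finite. We claim that it has a finitary integer solution if and only if
the machine is bounded.

Suppose that the counters never exceed $m$. Choose distinct atoms
$\alpha_0=\iota,\alpha_1,\dots,\alpha_m$. Put $e(\alpha_j,\alpha_{j+1})=1$ for $j<m$, and put
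$x(q,\alpha_{n_1}\cdots\alpha_{n_k})=1$ for each reachable configuration $(q,n_1,\dots,n_k)$.
Setting all other unknowns to $0$ gives a solution.

Conversely, in a finitary integer solution, $e$ defines a graph with finitely many edges, in
which in-degrees are at most $1$ and $\iota$ has in-degree $0$. A walk from $\iota$ cannot
repeat a vertex, so there is a path $\alpha_0=\iota,\alpha_1,\dots,\alpha_m$ such that
$\alpha_m$ has no outgoing edge. By induction on the length of a run, every reachable
configuration $(q,n_1,\dots,n_k)$ satisfies $n_1,\dots,n_k\leq m$ and
$x(q,\alpha_{n_1}\cdots\alpha_{n_k})\geq1$. Indeed, for an increment the second inequality
shows that $n_i<m$, and we apply the first one with $\beta=\alpha_{n_i+1}$. For a decrement we
take $\beta=\alpha_{n_i-1}$, and zero tests are immediate. So the machine is bounded.\qed

\begin{remark}
It is asked in~\cite[Sect.~10]{GHL} whether atom dimension $2$ suffices for undecidability.
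It does, by a reduction from a deeper result: solvability over $\Nat$ of finite systems of
equations of the forms $x=1$, $x+y=z$ and $xy=z$ is undecidable~\cite{Mat}. Represent each
variable $x$ as $\sum_\alpha x_\alpha$, where $0\leq x_\alpha\leq1$. Equations of the first two
forms are linear. For $xy=z$, add unknowns $w_{\alpha\beta}\geq0$, for $\alpha,\beta\in\A$, with
\[
w_{\alpha\beta}\leq x_\alpha,\qquad w_{\alpha\beta}\leq y_\beta,\qquad
w_{\alpha\beta}\geq x_\alpha+y_\beta-1,\qquad
\sum_{\alpha,\beta}w_{\alpha\beta}=\sum_\alpha z_\alpha .
\]
Over the integers, the inequalities say that $w_{\alpha\beta}=x_\alpha y_\beta$, and so the
equation says that $xy=z$.
\end{remark}

\section{Conclusions}

After passing to orbit-sums, an orbit-finite linear program is a finite Horn system. The set
of feasible orbit-sums need not be closed, which explains unattained optima, but its closure
is an ordinary polyhedron that unit propagation finds. Two questions raised in~\cite{GHL} are
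not answered here.

\begin{question}
Is orbit-finite linear programming decidable over ordered atoms? Lemma~\ref{lem:pos}(ii) does
not carry over as it stands, since a finite linear order has no non-trivial automorphisms to
average over.
\end{question}

\begin{question}
Is the exponential dependence on atom dimension necessary?
\end{question}

\end{document}
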